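# SPARSE SIR: A SHORT PROOF OF THE MINIMAX LOWER BOUND

Claude

*Autonomous unpublished manuscript*

Tan, Shi and Yu (2020) stated a minimax lower bound of order $s\log(ep/s)/(n\lambda^2)$ for sparse sliced inverse regression (SIR). We prove this bound, for any number of directions and slices, by comparing five distributions that coincide on one event. The proof needs no divergence, packing set or Fano inequality, and it shows that the minimax risk over their class is bounded below by an absolute constant. We then restrict the class to slices of probability at least $\alpha$ and find the minimax rate to be $s\log(ep/s)/(n\alpha\lambda)$. The published rate is therefore exact when $\alpha$ is of order $\lambda$.

*Key words and phrases.* Sliced inverse regression, minimax lower bound, sparsity, rare slices.

## 1. Introduction

When the predictor $X\in\mathbb R^p$ is high dimensional, one often looks for a few linear combinations $\beta'X$, with $\beta\in\mathbb R^{p\times d}$, that retain its information about a response. Sliced inverse regression (Li (1991)) divides the range of the response into $H$ slices and recovers $\beta$ from the slice means of $X$. In sparse SIR, at most $s$ rows of $\beta$ are nonzero.

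Several authors have studied how well $\beta$ can be estimated from $n$ observations at signal strength $\lambda$. For multiple index models, Lin et al. (2021) and Huang, Tian and Lin (2023) obtained rates proportional to $1/(n\lambda)$, with lower bounds based on Fano's method. Tan, Shi and Yu (2020), henceforth TSY, took $X$ to be normal within each slice and stated a lower bound proportional to $1/(n\lambda^2)$. Zhang, Wu and Chen (2023) gave a version for incoherent directions and fixed $\lambda$.

Our subject is the lower bound of TSY, their Theorem 1. Its published proof bounds a Kullback–Leibler divergence between normal mixtures with $d=1$ and $H=2$. For the packing and Fano steps, it refers to Gao et al. (2015) and Gao, Ma and Zhou (2017). We know of no other proof of the full statement, and one inequality in this one is reversed (Remark 2).

### 1.1. Loss functions

Let $\Sigma=\operatorname{Cov}(X)$ and $\beta'\Sigma\beta=I_d$. The general, projection, prediction and correlation losses of $B\in\mathbb R^{p\times d}$ are

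$$
\begin{aligned}
L_G(B,\beta)&=\|BB'-\beta\beta'\|_F^2, &
L_P(B,\beta)&=\|P_B-P_\beta\|_F^2,\\
L_X(B,\beta)&=\min_{W\in\mathbb O(d,d)}\|\Sigma^{1/2}(B-\beta W)\|_F^2,\quad &
L_\rho(B,\beta)&=\frac1d\min_{A\in\mathbb R^{d\times d}}\|\Sigma^{1/2}(\beta-BA)\|_F^2 .
\end{aligned}
$$

For $B$ of full rank, solving the last least squares problem gives TSY's definition of $L_\rho$. We put $\mathcal L=\{L_G,L_P,L_X,dL_\rho\}$.

### 1.2. Main contributions

Our main contribution is the self-contained proof in Appendix A.1. We place all dependence on $\beta$ in slices that the sample is unlikely to visit. If they are not visited, an estimator can be close to at most one of five separated candidates, which accounts for the probability $0.8$ in the theorem. Hiding a moment on a rare event is the idea of Bahadur and Savage (1956). The proof also covers the correlation loss, for which TSY gave no lower bound.

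This argument uses the fact that TSY's class allows small slice probabilities. We show that any proof must use this fact, because the bound is false for balanced slices as $\lambda\to0$. Unvisited slices are not essential, however. For $s>d$, Appendix A.2 gives a second proof in which the smallest slice has probability of order $\lambda$, as it does in TSY's own construction.

The second proof combines the Cauchy–Schwarz inequality with a count. It is an instance of the chi-squared small ball method of Chen, Guntuboyina and Zhang (2016); see also Duchi and Wainwright (2013). Its vectors with one nonzero entry per block are a standard device, used for example by Do Ba et al. (2010).

### 1.3. Organization of the paper

Section 2 defines the SIR directions, and Section 3 states the lower bound. Section 4 treats slices with a prescribed minimal probability, and Section 5 concludes. All proofs are in the Appendix.

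### 1.4. Notation

We write $A'$ for the transpose of $A$, $P_A$ for the orthogonal projection onto its column space, and $\operatorname{supp}(A)$ for the indices of its nonzero rows. The rows indexed by $T$ form $A_T$, and the corresponding principal submatrix is $A_{TT}$. The Frobenius norm is $\|\cdot\|_F$, while $\|\cdot\|$ is the Euclidean or operator norm. The $p\times d$ matrices with orthonormal columns form $\mathbb O(p,d)$, and $e_1,\dots,e_p$ is the standard basis. Estimators may be randomized.

## 2. Formulation of sparse SIR

Let $Y\in\{1,\dots,H\}$ be the slice label, $\pi_\ell=\mathbb P(Y=\ell)$, and $M=\operatorname{Cov}[\mathbb E(X\mid Y)]$. The rank $d$ of $M$ is at most $H-1$. The SIR directions are the columns of a matrix $\beta$ satisfying

$$
M\beta=\Sigma\beta\Lambda,\qquad \beta'\Sigma\beta=I_d,\qquad \Lambda=\operatorname{diag}(\lambda_1,\dots,\lambda_d),
$$

where $\lambda_1\ge\dots\ge\lambda_d>0$. The losses do not depend on which such $\beta$ is chosen.

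## 3. Minimax lower bound of sparse SIR

### 3.1. Parameter space

Let $1\le d\le s\le p$, $d<H$, $\kappa,m>1$ and $0<\kappa\lambda\le1$. TSY's class $\mathcal P$ consists of the laws of $n$ independent copies of $(X,Y)$ such that $X\mid Y=\ell\sim N_p(\mu_\ell,\Sigma_\ell)$ and

$$
|\operatorname{supp}(\beta)|\le s,\qquad \|\Sigma\|\vee\|\Sigma^{-1}\|\le m,\qquad \lambda\le\lambda_d\le\lambda_1\le\kappa\lambda .
$$

The numbers $H,\kappa,m$ are fixed, whereas $s,p,\lambda$ may vary with $n$.

### 3.2. Minimax lower bound

Theorem 1 of TSY assumes $n\lambda^2\ge C_0\log(ep/s)$ and asserts that, for some $C,c_0>0$,

$$
\inf_{\hat\beta}\sup_{\mathbb P\in\mathcal P}\mathbb E\,L_G(\hat\beta,\beta)\ge\gamma_n,\qquad
\inf_{\hat\beta}\sup_{\mathbb P\in\mathcal P}\mathbb P\{L(\hat\beta,\beta)\ge\gamma_n\}\ge0.8\quad(L=L_P,L_X),
\tag{1}
$$

where $\gamma_n=C\frac{s\log(ep/s)}{n\lambda^2}\wedge c_0$. We prove a stronger statement.

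**Theorem 1 (Lower bound).** *Suppose $s>d$ or $\binom pd\ge5$. For every $n\ge1$ and $L\in\mathcal L$,*

$$
\inf_{\hat\beta}\sup_{\mathbb P\in\mathcal P}\mathbb P\Big\{L(\hat\beta,\beta)\ge\frac1{12}\Big\}\ge0.8 .
$$

*In particular, (1) holds with $c_0=1/15$ and any $C$. In the remaining cases, the display holds for $L_G$ and $L_X$ with $1/12$ replaced by a positive constant depending only on $m$.*

**Remark 1.** The theorem covers every case in which (1) is true. If $s=d$ and $\binom pd\le4$, then $\beta$ spans one of at most four coordinate subspaces. A uniform guess has $L_P=0$ with probability at least $1/4$, so the assertion about $L_P$ fails.

**Remark 2.** The last display in TSY's Appendix uses $2\lambda^3+\lambda\le2\sqrt2\lambda^2$. The left side exceeds the right by $\lambda(1-\sqrt2\lambda)^2$. Their calculation thus bounds the divergence by a multiple of $n\lambda\|\beta^{(1)}-\beta^{(2)}\|^2$, which does not yield (1) as $\lambda\to0$.

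**Remark 3.** By Theorem 1, no estimator is uniformly consistent over $\mathcal P$. The upper bounds in Theorems 2–5 of TSY therefore need an additional hypothesis.

## 4. Optimal rates with a minimal slice probability

### 4.1. Lower error bound

For $0<\alpha\le1/H$, let $\mathcal P_\alpha$ be the subclass of $\mathcal P$ on which $\min_\ell\pi_\ell\ge\alpha$.

**Theorem 2 (Lower bound over $\mathcal P_\alpha$).** *Suppose $s>d$. There are $C,c_0>0$, depending only on $H,\kappa,m$, such that for every $n\ge1$ and $L\in\mathcal L$,*

$$
\inf_{\hat\beta}\sup_{\mathbb P\in\mathcal P_\alpha}\mathbb P\Big\{L(\hat\beta,\beta)\ge C\frac{s\log(ep/s)}{n\alpha\lambda}\wedge c_0\Big\}\ge1-5^{-(s-d)}\ge0.8 .
$$

Taking $\alpha=\lambda\wedge H^{-1}$ proves (1) again for $s>d$, now over this smaller class.

### 4.2. Natural estimator and upper error bound

Let $\hat\pi_\ell$ and $\bar X_\ell$ be the sample proportion and mean of slice $\ell$. Let $\bar X$ and $\hat\Sigma$ be the overall sample mean and covariance, the latter with divisor $n-1$. With $\hat M=\sum_\ell\hat\pi_\ell(\bar X_\ell-\bar X)(\bar X_\ell-\bar X)'$, TSY's natural estimator is

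$$
\hat\beta\in\operatorname{argmax}\{\operatorname{Tr}(B'\hat MB):\ B'\hat\Sigma B=I_d,\ |\operatorname{supp}(B)|\le s\}.
\tag{2}
$$

It is defined arbitrarily if no maximizer exists.

**Theorem 3 (Upper bound over $\mathcal P_\alpha$).** *For each $C'>0$ there are $c,C>0$, depending only on $C',H,m$, with the following property. If $s\log(ep/s)\le cn\alpha\lambda$, then under every $\mathbb P\in\mathcal P_\alpha$ the estimator (2) satisfies*

$$
\max_{L\in\mathcal L}L(\hat\beta,\beta)\le C\frac{s\log(ep/s)}{n\alpha\lambda}
$$

*with probability at least $1-\exp\{-C's\log(ep/s)\}$.*

**Remark 4.** Fix $\alpha,s,p$ and take $\lambda=n^{-1/4}$. Theorem 3 gives losses of order $n^{-3/4}$, while $\gamma_n$ has order $n^{-1/2}$. The probability bounds in (1) thus fail over $\mathcal P_\alpha$ for every fixed $\alpha$.

## 5. Discussion

The rate for sparse SIR in this model contains one factor $1/\lambda$ from the signal strength and one factor $1/\alpha$ from the smallest slice. Balanced slices give the dependence on $\lambda$ found by Lin et al. (2021), and $\alpha\asymp\lambda$ gives the rate of TSY.

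For $s>d$, the bound (1) also holds if all slices must share one covariance matrix, in which case $\beta$ spans the central subspace of $Y$ given $X$. If $\lambda\le1-1/m$, take $\sigma=1$ and replace $R$ by $0$ in (4) below. Then $\Sigma=(1-\lambda)I_p+\lambda VV'$, $\beta=V$ and $\Lambda=\lambda I_d$, and the same proof works with threshold $1/(12m^2)$. If $\lambda>1-1/m$, then $\lambda$ and $\lambda^2$ are comparable, and the family (5) with $\alpha=1/H$ has equal covariances.

We have not determined the rates of TSY's convex relaxations over $\mathcal P_\alpha$.

## APPENDIX: PROOFS

### A.1. Proof of Theorem 1

One inequality handles all four losses.

**Lemma 1.** *Let $\beta$ and $\tilde\beta$ be normalized with respect to covariance matrices whose eigenvalues lie in $[1/m,m]$, where $m\ge1$. For all $B\in\mathbb R^{p\times d}$ and $L\in\mathcal L$,*

$$
\|P_\beta-P_{\tilde\beta}\|_F^2\le8m^2\max\{L(B,\beta),L(B,\tilde\beta)\}.
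$$

**Proof.** Take an orthogonal projection $P$ of rank $d$ with $PB=B$, and put $Q=I_p-P$. Left multiplication by $Q$ annihilates $B$ and does not increase norms. Hence

$$
L_G\ge\|Q\beta\beta'\|_F^2,\qquad L_P\ge\|QP_\beta\|_F^2,\qquad L_X\ge dL_\rho\ge m^{-1}\|Q\beta\|_F^2 .
$$

The singular values of $\beta$ are at least $m^{-1/2}$, so each right side is at least $m^{-2}\|QP_\beta\|_F^2$. Moreover,

$$
\|P-P_\beta\|_F^2=2d-2\operatorname{Tr}(PP_\beta)=2\|QP_\beta\|_F^2 .
\tag{3}
$$

Thus $\|P-P_\beta\|_F^2\le2m^2L(B,\beta)$. The same holds for $\tilde\beta$, and the triangle inequality finishes the proof. ∎

*Step 1: the distributions.* Fix $\varepsilon\in(0,1)$. Give slice $H$ probability $1-\varepsilon$, and divide $\varepsilon$ equally among the other slices. Since $d<H$, the indicators of slices $1,\dots,d$ have a nonsingular covariance matrix. A linear transformation of them is therefore a vector $\xi(Y)\in\mathbb R^d$ with $\operatorname{Cov}\xi(Y)=I_d$ and $\xi(H)=0$.

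For $V\in\mathbb O(p,d)$ with at most $s$ nonzero rows, and $1\le\sigma\le\sqrt m$, let

$$
X\mid Y=\ell\ \sim\ N_p\big(\sigma\sqrt\lambda\,V\xi(\ell),\ (1-\lambda)I_p+\varepsilon^{-1}\mathbf 1\{\ell<H\}R\big),
\tag{4}
$$

where $R=\sigma^2(I_p-\lambda VV')-(1-\lambda)I_p$ is positive semidefinite. Then

$$
M=\sigma^2\lambda VV',\qquad \Sigma=M+(1-\lambda)I_p+R=\sigma^2I_p .
$$

So $\beta=V/\sigma$ and $\Lambda=\lambda I_d$, and the law of the sample belongs to $\mathcal P$. In slice $H$, the law of $X$ is $N_p(0,(1-\lambda)I_p)$, whatever $V$ and $\sigma$ are.

*Step 2: five candidates.* We choose $\beta_0,\dots,\beta_4$ and $\gamma>0$ so that no $B$ has $L(B,\beta_j)<\gamma$ for two values of $j$.

If $s>d$, take $\sigma=1$ and

$$
V_j=\big(\cos(j\pi/5)e_1+\sin(j\pi/5)e_{d+1},\ e_2,\dots,e_d\big).
$$

If $s=d$ and $\binom pd\ge5$, take $\sigma=1$ and bases of five distinct coordinate subspaces. In either case $\|P_{V_i}-P_{V_j}\|_F^2\ge2\sin^2(\pi/5)>2/3$ for $i\ne j$. Since $\Sigma=I_p$, Lemma 1 applies with $m=1$, and $\gamma=1/12$ works.

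In the remaining cases, take $V=(e_1,\dots,e_d)$ and $1/\sigma_j=1-jh$, where $h=(1-m^{-1/2})/4$. Comparing operator norms shows that $L_G(B,\beta_j)$ and $L_X(B,\beta_j)$ are both at least $m^{-1}(\|B\|-1/\sigma_j)^2$. Hence $\gamma=h^2/(4m)$ works for these two losses.

*Step 3: conclusion.* Let $E$ be the event that all $n$ labels equal $H$. The five laws $\mathbb P_j$ coincide on $E$ and give it probability $(1-\varepsilon)^n$. At every outcome, at least four of the five losses are $\gamma$ or more. Therefore every estimator satisfies

$$
\sum_{j=0}^4\mathbb P_j\{L(\hat\beta,\beta_j)\ge\gamma\}\ \ge\ \mathbb E_0\Big[\mathbf 1_E\sum_{j=0}^4\mathbf 1\{L(\hat\beta,\beta_j)\ge\gamma\}\Big]\ \ge\ 4(1-\varepsilon)^n .
$$

The supremum over $\mathcal P$ is thus at least $0.8(1-\varepsilon)^n$. Letting $\varepsilon\downarrow0$ proves the probability bound. The bound in expectation follows from $\mathbb EL\ge\gamma\,\mathbb P(L\ge\gamma)$. ∎

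### A.2. Proof of Theorem 2

Put $k=s-d$, $b=\lfloor(p-d)/k\rfloor$ and

$$
r^2=\min\Big\{\frac{k\log(2b)}{8Hn\alpha\lambda},\ \frac1{2H},\ \kappa-1,\ \frac{(1-1/m)^2}9\Big\}.
$$

Let $q=5000$ and $\delta=r/(q\sqrt k)$. Choose $k$ disjoint blocks of size $b$ in $\{d+1,\dots,p\}$. Let $U$ be the set of vectors that vanish outside the blocks and have exactly one nonzero entry in each block, with value in $\{\delta,2\delta,\dots,q\delta\}$. Each block has $qb$ possible configurations, and $\|u\|\le r$ on $U$.

*Step 1: the distributions.* Let $\pi_1=\alpha$, and divide $1-\alpha$ equally among the other slices. Construct $\xi$ as in A.1, using Gram–Schmidt for the covariance inner product, so that $\xi_1(Y)=\mathbf 1\{Y=1\}/\sqrt{\alpha(1-\alpha)}$. For $u\in U\cup\{0\}$, put $A_u=(e_1+u,e_2,\dots,e_d)$ and $D=I_p-\lambda A_0A_0'$. Define $\mathbb P_u$ by

$$
X\mid Y=\ell\ \sim\ N_p\big(\sqrt\lambda\,A_u\xi(\ell),\ D/(H\pi_\ell)\big).
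\tag{5}
$$

Then $M=\lambda A_uA_u'$ and $\Sigma=D+M$. Since $\|\Sigma-I_p\|\le2r+r^2\le1-1/m$, the eigenvalues of $\Sigma$ lie in $[1/m,m]$.

The vectors $e_2,\dots,e_d$ are SIR directions with eigenvalue $\lambda$. With $w_u=e_1+(1-\lambda)u$ and $\tau=1+(1-\lambda)\|u\|^2\in[1,\kappa]$, we have

$$
Dw_u=(1-\lambda)(e_1+u),\qquad Mw_u=\lambda\tau(e_1+u).
$$

The remaining direction is therefore proportional to $w_u$, with eigenvalue $\lambda\tau/(1-\lambda+\lambda\tau)\in[\lambda,\kappa\lambda]$. The resulting matrix $\beta_u$ has at most $s$ nonzero rows, so $\mathbb P_u\in\mathcal P_\alpha$.

*Step 2: a second moment.* Only the mean of slice 1 depends on $u$. Its squared Mahalanobis distance from its value at $u=0$ is

$$
\Delta=H\lambda\|u\|^2/(1-\alpha)\le2H\lambda r^2\le1 .
$$

The likelihood ratio of such a normal shift has second moment $e^\Delta$. Hence $Z_u=d\mathbb P_u/d\mathbb P_0$ satisfies

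$$
\mathbb E_0Z_u^2=\{1+\alpha(e^\Delta-1)\}^n\le e^{2n\alpha\Delta}\le(2b)^{k/2}.
\tag{6}
$$

*Step 3: a count.* The vectors $w_u,w_v$ have first coordinate $1$ and squared norms at most $2$. Keeping only the terms that involve the first coordinate in Lagrange's identity gives

$$
\|P_{\beta_u}-P_{\beta_v}\|_F^2=2\,\frac{\|w_u\|^2\|w_v\|^2-(w_u'w_v)^2}{\|w_u\|^2\|w_v\|^2}\ge\frac{(1-\lambda)^2}2\|u-v\|^2 .
$$

Let $\gamma=(1-\lambda)^2k\delta^2/(32m^2)$ and $E_u=\{L(\hat\beta,\beta_u)<\gamma\}$. If $E_u$ and $E_v$ both occur, Lemma 1 gives $\|u-v\|^2<k\delta^2/2$, so $u$ and $v$ agree on more than $k/2$ blocks. There are at most $2^k$ choices for this set of blocks. At every outcome, therefore,

$$
\frac1{|U|}\sum_{u\in U}\mathbf 1_{E_u}\le2^k(qb)^{-k/2}.
\tag{7}
$$

*Step 4: conclusion.* By the Cauchy–Schwarz inequality, (6) and (7),

$$
\frac1{|U|}\sum_{u\in U}\mathbb P_u(E_u)=\mathbb E_0\frac1{|U|}\sum_{u\in U}Z_u\mathbf 1_{E_u}\le\big\{(2b)^{k/2}\,2^k(qb)^{-k/2}\big\}^{1/2}=5^{-k}.
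$$

It remains to bound $\gamma=(1-\lambda)^2r^2/(32m^2q^2)$ from below. We have $1-\lambda\ge1-1/\kappa$, $k\ge s/H$ and $2b\ge2\vee(p/s)$. The last two inequalities give $k\log(2b)\ge s\log(ep/s)/(3H)$, and the theorem follows. ∎

### A.3. Proof of Theorem 3

We use two standard tail bounds.

(a) A binomial variable with mean $\nu$ differs from $\nu$ by more than $x\nu$ with probability at most $2e^{-\nu x^2/3}$, for $0<x<1$ (Chernoff's bound).

(b) With probability at least $1-2e^{-x^2/2}$, all singular values of an $N\times j$ standard normal matrix, $N\ge j$, lie within $\sqrt j+x$ of $\sqrt N$ (Davidson and Szarek (2001), Theorem II.13).

Put $t=s\log(ep/s)\ge1$ and $\eta^2=t/(n\alpha)\le c\lambda$. Below, $C$ depends only on $C',H,m$. By translation invariance, assume $\mathbb EX=0$. Let $G$ and $\hat G$ be the $p\times H$ matrices with columns $\sqrt{\pi_\ell}\mu_\ell$ and $\sqrt{\hat\pi_\ell}(\bar X_\ell-\bar X)$. Let $S_\ell$ be the sample covariance in slice $\ell$, with divisor $n\hat\pi_\ell$. Then $M=GG'$, $\hat M=\hat G\hat G'$ and

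$$
\Sigma=GG'+\sum_\ell\pi_\ell\Sigma_\ell,\qquad (1-1/n)\hat\Sigma=\hat G\hat G'+\sum_\ell\hat\pi_\ell S_\ell .
\tag{8}
$$

In particular, $\pi_\ell\|\mu_\ell\|^2\le m$ and $\pi_\ell\|\Sigma_\ell\|\le m$.

*Step 1: concentration.* Apply (a) to the slice counts with $x=K\eta$, where $K$ is a large constant. If $c$ is small enough, every count is then at least $n\alpha/2\ge2s$.

There are at most $\binom ps^2\le e^{2t}$ sets $T$ of size $2s\wedge p$. Condition on the labels. For each slice and each $T$, apply (b) with $x=K\sqrt t$ to the standardized data matrix and to its standardized mean, viewed as one column. The total failure probability is at most

$$
2He^{-K^2t/3}+4He^{2t-K^2t/2}\le e^{-C't}.
$$

Outside this event, for all $\ell$ and all $|T|\le2s$,

$$
|\hat\pi_\ell/\pi_\ell-1|+\sqrt{\pi_\ell}\,\|(\bar X_\ell-\mu_\ell)_T\|+\pi_\ell\|(S_\ell-\Sigma_\ell)_{TT}\|\le C\eta .
$$

Since $\bar X=\sum_\ell\hat\pi_\ell(\bar X_\ell-\mu_\ell)+\sum_\ell(\hat\pi_\ell-\pi_\ell)\mu_\ell$, we also have $\|\bar X_T\|\le C\eta$. Substituting in the definition of $\hat G$ and then in (8) gives

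$$
\|(\hat G-G)_T\|_F+\|(\hat\Sigma-\Sigma)_{TT}\|\le C\eta .
\tag{9}
$$

For small $c$, every such $\hat\Sigma_{TT}$ has its eigenvalues in $[1/(2m),2m]$, so the maximum in (2) is attained.

*Step 2: least squares.* We use the familiar basic inequality of reduced rank least squares; for the regression view of SIR, see Chen and Li (1998).

Let $\Theta=\Sigma^{-1}G$. Since $\Theta\Theta'=\beta\Lambda\beta'$, we can write $\Theta=\beta\Lambda^{1/2}O'$ with $O\in\mathbb O(H,d)$. In particular, $\|\Theta\|_F^2\le md$. Delete all coordinates outside $T=\operatorname{supp}(\beta)\cup\operatorname{supp}(\hat\beta)$. The identity $G=\Sigma\Theta$ persists, because $\Theta$ is supported in $T$.

Put $R=\hat\Sigma^{1/2}$ and $\Gamma=R^{-1}\hat G$. For feasible $B$, the objective in (2) equals $\|P_{RB}\Gamma\|_F^2$. Comparing $\hat\beta$ with the feasible point $\beta(\beta'\hat\Sigma\beta)^{-1/2}$ gives

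$$
\|\Gamma-P_{R\hat\beta}\Gamma\|_F\le\|\Gamma-P_{R\beta}\Gamma\|_F\le\|\Gamma-R\Theta\|_F .
$$

By the triangle inequality and (9),

$$
\|R\Theta-P_{R\hat\beta}\Gamma\|_F\le2\big\|R^{-1}\{\hat G-G-(\hat\Sigma-\Sigma)\Theta\}\big\|_F\le C\eta .
$$

Right multiplication by $O\Lambda^{-1/2}$ yields a $d\times d$ matrix $A$ with $\|R\beta-R\hat\beta A\|_F\le C\eta/\sqrt\lambda$.

*Step 3: the losses.* The columns of $R\hat\beta$ are orthonormal, and by (9) the singular values of $R\beta$ are within $C\eta$ of $1$. Those of $A$ are therefore within $C\eta/\sqrt\lambda$ of $1$. Replacing $A$ by an orthogonal polar factor $W$, we obtain

$$
\zeta:=\|\beta-\hat\beta W\|_F^2\le C\eta^2/\lambda .
$$

Finally, $dL_\rho\le L_X\le m\zeta$ and $L_G\le(\|\beta\|+\|\hat\beta\|)^2\zeta\le6m\zeta$. By (3), $L_P\le2m\|(I-P_{\hat\beta})\beta\|_F^2\le2m\zeta$. ∎
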